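# Estimation Error Bounds Force Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification algorithms that possess an estimation error bound, meaning that their misclassification risk converges to *some* limit at a rate independent of the distribution. We show that the limit must be a minimax of risks, and that on a VC class every such minimax occurs. It follows that an algorithm which has such a bound and learns a class from noiseless data is already an agnostic learner for that class, at the same rate. Under a known hardness assumption, no efficient algorithm that learns linear classifiers has such a bound at a polynomial rate. If the outputs must be linear, then merely keeping the fluctuation of the risk below $\epsilon$ takes time $2^{\Theta(1/\epsilon)}$ under the exponential time hypothesis. We also construct classifiers with estimation error $O(n^{-1/3})$ whose limiting risk is at most the best margin risk of an infinite dimensional kernel machine.

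## 1 Introduction

Hush, Scovel and Steinwart (2003) proposed splitting the risk of a learning algorithm into its large sample limit, the *model risk*, and a remainder, the *algorithmic estimation error*. For empirical risk minimization over a VC class the remainder vanishes at a distribution-free rate (Devroye, Györfi, & Lugosi, 1996), but that algorithm is usually intractable. The hope was that practical algorithms would obey bounds of the same kind about their own, possibly suboptimal, limits. Hush et al. proved such a bound for a support vector machine (SVM), with two reservations. The bound concerns a margin cost, and it diverges as that cost approaches the misclassification cost. It also required modifying the SVM so that the offset is chosen by minimizing empirical risk. This leaves two questions. Which algorithms have estimation error bounds for the misclassification risk itself? And can the return to risk minimization be avoided?

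Later work has addressed neighbouring questions. The deviance between risk and empirical risk of stable algorithms is now well understood (Feldman & Vondrák, 2019; Bousquet, Klochkov, & Zhivotovskiy, 2020; Nguyen-Cung & Nguyen, 2026), and there are extensions to stable hypothesis sets (Foster et al., 2019). However, a small deviance does not prevent both risks from fluctuating together. Rates of convergence of SVMs to the Bayes risk require assumptions on the distribution (Steinwart & Scovel, 2007). Concentration of the risk has been studied for regularized minimizers of that same risk (van de Geer & Wainwright, 2017). We know of no earlier description of the algorithms that admit distribution-free bounds.

We show that these algorithms are very restricted. Suppose that the misclassification risk of an algorithm is on average within $e_n\to0$ of a number $r(P)$, for every distribution $P$. We assume nothing about $r$, about how the algorithm works, or about which classifiers it outputs. Suppose also that the algorithm eventually learns noiseless, finitely supported distributions labelled by a class $\mathcal H$. Then
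$$E\,R_P(A_{z_n})\le \inf_{h\in\mathcal H}R_P(h)+e_n\qquad\text{for all } P \text{ and } n.$$
Thus an algorithm cannot have a predictable risk without having an optimal one, and the computational obstacles to risk minimization apply to the whole programme. We determine the cost for linear classifiers. If computation is disregarded, the programme can be completed for kernel machines, although their VC dimension may be infinite.

Our representation theorem adapts the max-min representation of piecewise linear functions (Ovchinnikov, 2002). Following an algorithm along a continuous family of distributions is a device used to show that its *output* cannot be replicated (Chase, Moran, & Yehudayoff, 2023). Here the output may vary freely and only its risk is constrained. Realizable and agnostic learnability are classically equivalent, and Hopkins, Kane, Lovett and Mahajan (2022) give a general reduction. That reduction builds a new and inefficient algorithm, whereas our conclusion concerns the given one. Limitations of convex surrogates are known (Ben-David, Loker, Srebro, & Sridharan, 2012), but our results do not involve convexity.

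Section 2 characterizes model risks and Section 3 draws the consequences for classification. Section 4 proves a version at a single sample size, where no limit is assumed, and applies it to SVMs. Section 5 treats computation. Section 6 contains the construction for kernel machines. All maps, selections and suprema are assumed measurable.

## 2 Minimax learning models

Let $Z$ be a measurable space with measurable points, $\mathcal F$ a hypothesis space, and $l:\mathcal F\times Z\to[0,1]$ a loss. The risk under a distribution $P$ is $R_P(f)=E_P\,l(f,\cdot)$. For a finite sequence $D$ of points we write $P_D$ for its empirical distribution, and for an $n$-sample $z_n$ we put $R_{emp}=R_{P_{z_n}}$. A learning algorithm consists of a possibly randomized map $z_n\mapsto A_{z_n}\in\mathcal F$ for each $n$. Expectations are over $z_n\sim P^n$ and the randomization. We write
$$u_n(P)=E\,R_P(A_{z_n}),\qquad \rho_n(\mathcal F)=\sup_P E\sup_{f\in\mathcal F}|R_P(f)-R_{emp}(f)|.$$
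Note that $u_n(P)$ is the integral of a fixed $[0,1]$-valued function with respect to $P^{n+1}$. In particular it is a polynomial along any segment of distributions.

**Definition 2.1.** An algorithm $A$ has *estimation error* $(e_n)$ about the *model risk* $r$ if $e_n\to0$ and
$$E\,|R_P(A_{z_n})-r(P)|\le e_n\qquad\text{for all }P\text{ and }n. \tag{1}$$

Since risks are bounded, such a sequence exists exactly when both tails of $R_P(A_{z_n})-r(P)$ vanish uniformly in $P$. This is the form of Theorem 4.1 of Hush et al. (2003).

**Definition 2.2.** The loss is *discrete* if $l(\cdot,z)$ takes finitely many values for each $z$. A function $r$ is *minimax* on a set of distributions if there is a nonempty family $\mathcal W$ of nonempty subsets of $\mathcal F$ such that, on that set,
$$r(P)=\inf_{W\in\mathcal W}\ \sup_{f\in W}R_P(f). \tag{2}$$

The misclassification loss is discrete, and so is any loss on a finite hypothesis space. When $\mathcal W$ consists of singletons, (2) is risk minimization. When it consists of the pairs from a three element set, (2) is the median of three risks.

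The following lemma drives this section and the next.

**Lemma 2.1.** *Suppose that the loss is discrete and that (1) holds with $e_n\to0$. For any finitely supported $P$ and $Q$ there is an $f\in\mathcal F$ with*
$$R_Q(f)\le r(Q)\qquad\text{and}\qquad R_P(f)\ge r(P).$$

*Proof.* Let $P_s=(1-s)Q+sP$ for $0\le s\le 1$. The polynomials $u_n(P_s)$ converge uniformly to $r(P_s)$, which is therefore continuous. The functions $s\mapsto R_{P_s}(f)$ are affine, and by discreteness only finitely many of them are distinct. By (1), $r(P_s)$ is within $e_n$ of one of their values for every $n$, so it equals one of them. Between consecutive crossing points of these affine functions, continuity forces $r(P_s)$ to follow a single one. Hence $r(P_s)$ is piecewise affine, and each piece has the form $R_{P_s}(f)$.

Put $c(s)=(1-s)r(Q)+s\,r(P)$ and $\phi(s)=r(P_s)-c(s)$, so that $\phi(0)=\phi(1)=0$. Some piece of $\phi$ has nonnegative slope and vanishes at a point of $[0,1]$. Indeed, if $\phi$ is positive somewhere, take the first piece of a component of $\{\phi>0\}$. If it is negative somewhere, take the last piece of a component of $\{\phi<0\}$. Otherwise take any piece. For the corresponding $f$, the affine function $R_{P_s}(f)-c(s)$ is nonpositive at $0$ and nonnegative at $1$. ♦

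Finitely supported distributions determine the model risk everywhere.

**Lemma 2.2.** *Suppose that (1) holds with $e_n\to0$, and let $z_m\sim P^m$. Then $r(P_{z_m})\to r(P)$ in probability.*

*Proof.* The quantity $u_n(P_{z_m})$ is the average of a $[0,1]$-valued function over all $(n+1)$-tuples of sample points. At most a fraction $(n+1)^2/m$ of the tuples repeat an index, so its mean is within that amount of $u_n(P)$. Changing one point moves it by at most $(n+1)/m$, so its variance is at most $(n+1)^2/m$ by the Efron–Stein inequality. Since $|u_n-r|\le e_n$ everywhere,
$$\limsup_{m\to\infty} E\,|r(P_{z_m})-r(P)|\le 2e_n$$
for every $n$. ♦

**Theorem 2.1.** *Let the loss be discrete.*

*(i) The model risk of any algorithm with an estimation error bound is minimax on the finitely supported distributions.*

*(ii) Suppose that $\rho_n(\mathcal F)\to0$. Then $r$ is the model risk of an algorithm with an estimation error bound if and only if it is minimax on all distributions. In that case some algorithm attains $e_n=2\rho_n(\mathcal F)$.*

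*Proof.* For finitely supported $Q$ let $W_Q=\{f:R_Q(f)\le r(Q)\}$, and let $\mathcal W$ be the family of these sets. By Lemma 2.1 they are nonempty, and $\sup_{f\in W_Q}R_P(f)\ge r(P)$ for every finitely supported $P$. The choice $Q=P$ gives equality, which proves (i).

Any function $\tilde r$ of the form (2) satisfies
$$|\tilde r(P)-\tilde r(Q)|\le\sup_{f\in\mathcal F}|R_P(f)-R_Q(f)|. \tag{3}$$
If $\rho_n\to0$, it follows that $\tilde r(P_{z_m})\to\tilde r(P)$ in probability. By Lemma 2.2, the representation in (i) then holds for all $P$.

Conversely, let $r$ have the form (2). Since $R_{emp}$ takes finitely many values, some $f$ satisfies $R_{emp}(f)=r(P_{z_n})$. Output this $f$. By (3),
$$|R_P(f)-r(P)|\le2\sup_{f'}|R_P(f')-R_{emp}(f')|.\qquad ♦$$

For a class of classifiers of VC dimension $V$ we have $\rho_n=O(\sqrt{V/n})$. Thus Theorem 2.1 lists all of its model risks. It also shows that a limit attainable at any distribution-free rate, however slow, is attainable at the VC rate.

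## 3 Classification

From now on $Z=X\times\{-1,1\}$, and $R_P(f)=P(f(x)\ne y)$ for a classifier $f:X\to\{-1,1\}$. Algorithms may output arbitrary classifiers unless we say otherwise. We call $Q$ *realizable* by a class $\mathcal H$ if $R_Q(h)=0$ for some $h\in\mathcal H$. Let $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

**Theorem 3.1.** *Let $A$ have estimation error $(e_n)$ about $r$.*

*(i) For all $P$ and $Q$ we have $|r(P)-r(Q)|\le\|P-Q\|$.*

*(ii) Let $G\subset Z$ be measurable, and suppose that $r(Q)\le\alpha$ for every finitely supported $Q$ with $Q(G)=1$. Then $r(P)\le\alpha P(G)+1-P(G)$ for every $P$.*

*(iii) Suppose that $u_n(Q)\to0$ for every finitely supported $Q$ realizable by $\mathcal H$. Then*
$$E\Big(R_P(A_{z_n})-\inf_{h\in\mathcal H}R_P(h)\Big)_+\le e_n\qquad\text{for all }P\text{ and }n.$$
*If in addition the outputs of $A$ lie in $\mathcal H$, then $r(P)=\inf_{h\in\mathcal H}R_P(h)$ for every $P$.*

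*Proof.* For finitely supported distributions, (i) follows from Theorem 2.1(i) and (3). In general, draw $m$ independent pairs from a maximal coupling of $P$ and $Q$. The distance between the two empirical distributions is at most the fraction of unequal pairs, which converges to $\|P-Q\|$. Now apply Lemma 2.2.

For (ii), first let $P$ be finitely supported. We may assume $P(G)>0$. Lemma 2.1 with $Q=P(\cdot\,|\,G)$ supplies an $f$ with $R_Q(f)\le\alpha$ and
$$r(P)\le R_P(f)\le P(G)R_Q(f)+1-P(G).$$
For general $P$, apply this to $P_{z_m}$ and use Lemma 2.2.

For (iii), apply (ii) with $\alpha=0$ to the graph of each $h\in\mathcal H$. This gives $r(P)\le\inf_{\mathcal H}R_P$, and the inequality follows from (1). If the outputs lie in $\mathcal H$, then also $r(P)=\lim u_n(P)\ge\inf_{\mathcal H}R_P$. ♦

Part (iii) answers the second question of the introduction. Among algorithms that learn $\mathcal H$ with outputs in $\mathcal H$, risk minimization is the only model with an estimation error bound. Combined with the lower bounds for agnostic learning (Devroye et al., 1996, Chapter 14), it also shows that the freedom to choose a different limit never improves on the order $\sqrt{V/n}$.

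Part (ii) covers algorithms that succeed only on data with a margin. One takes for $G$ the set of examples that a given real-valued function classifies with that margin.

The hypotheses are needed even when $X$ is a single point. Let $p=P(y=1)$. Each of the following rules has zero risk when $p\in\{0,1\}$, and none is asymptotically optimal.

- Predict $1$ if some label in the sample is $1$. The risk converges for every $p$, but not uniformly.
- Predict the first label. The expected risk is $2p(1-p)$ for every $n$, but the risk does not concentrate.
- Predict the mean label $g$, with loss $(1-yg)/2$. The risk concentrates uniformly about $2p(1-p)$, but the loss is not discrete.

## 4 Fixed sample size

One might give up the limit and ask only that the risk vary little between training samples of one size. Define the *fluctuation* and the *noiseless error* by
$$\sigma_n=\sup_P E\,|R_P(A_{z_n})-u_n(P)|,\qquad \alpha_n=\sup_Q u_n(Q).$$
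Here $Q$ ranges over the finitely supported distributions realizable by $\mathcal H$. The fluctuation is at most the largest standard deviation of the risk, and (1) implies $\sigma_n\le2e_n$.

**Theorem 4.1.** *Fix $n$ and $m$, and suppose that $\sigma_n<\frac1{6m}$. For any $D\in Z^m$, run $A$ on $n$ independent draws from $P_D$. With probability at least $4/5$,*
$$R_{P_D}(A_{z_n})<\min_{h\in\mathcal H}R_{P_D}(h)+\alpha_n+\frac1{6m}.$$
*In particular, if $\alpha_n\le\frac5{6m}$, then with this probability the output makes no more errors on $D$ than the best member of $\mathcal H$.*

*Proof.* The numbers $mR_{P_D}(f)$ are integers, so $m\,u_n(P_D)$ is at distance less than $1/6$ from an integer $N(D)$. Every other integer is at distance more than $5/6$. By Markov's inequality, the output makes exactly $N(D)$ errors on $D$ with probability at least $4/5$.

We claim that $N(D')\le N(D)+1$ when $D$ and $D'$ differ in one entry. Put
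$$P_s=(1-s)P_D+sP_{D'},\qquad \phi(s)=m\,u_n(P_s)-N(D).$$
For every $f$, the number $mR_{P_s}(f)$ lies in $\mathbb Z+\{-s,0,s\}$. Hence $\phi(s)$ is at distance less than $1/6$ from this set. Consequently
$$\phi\ne\tfrac12\ \text{ on }[0,\tfrac13],\qquad \phi\ne\tfrac56\ \text{ on }[\tfrac13,\tfrac23],\qquad \phi\ne\tfrac32\ \text{ on }[\tfrac23,1].$$
Since $\phi$ is continuous and $\phi(0)<1/6$, we obtain in turn $\phi(1/3)<1/2$, $\phi(2/3)<5/6$ and $\phi(1)<3/2$. The integer $N(D')-N(D)$ is within $1/6$ of $\phi(1)$, which proves the claim.

Now let $h\in\mathcal H$ make $j$ errors on $D$, and obtain $D_0$ by changing those $j$ labels. Then $P_{D_0}$ is realizable, so $N(D_0)<m\alpha_n+1/6$. The claim gives $N(D)\le N(D_0)+j$. ♦

The theorem applies to the SVM and to the variants of Hush et al. that retune its offset or select its regularization parameter from the data.

**Corollary 4.1.** *Let $X=[-8,8]$ and let $\mathcal H$ be the linear classifiers. Suppose that $A$ outputs $\operatorname{sign}(\psi x+b')$, where $(\psi,b)$ minimizes*
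$$\psi^2+\frac Cn\sum_{i=1}^n\max\big(0,1-y_i(\psi x_i+b)\big),$$
*and where $C>0$ and $b'$ are chosen from the data by arbitrary rules. Then for every sufficiently large $n$, either $\sigma_n\ge1/36$ or $\alpha_n>5/36$.*

*Proof.* Let $D$ consist of three copies of $(-1,-1)$, two copies of $(1,1)$, and $(-8,1)$. The classifier $\operatorname{sign}(x)$ makes one error, while every classifier with $\psi\le0$ makes at least two.

With probability tending to one, a sample from $P_D$ contains both labels and its class means satisfy $\mu_+<\mu_-$. Let $p$ be the smaller class frequency. The mean hinge loss is at least
$$p(1-\psi\mu_+-b)+p(1+\psi\mu_-+b)=2p+p\psi(\mu_--\mu_+).$$
The value $2p$ is attained by $\psi=0$ with $b$ equal to a majority label. Thus the minimizer has $\psi\le0$ for every $C$, and the last conclusion of Theorem 4.1 fails for $m=6$. ♦

## 5 Computation

In this section $\mathcal H$ is the class of linear classifiers $\operatorname{sign}(\psi\cdot x+b)$ in $d$ dimensions, and inputs are rational. Polynomial factors in running times may depend on the bit length of the examples. Linear programming learns $\mathcal H$ from noiseless data in polynomial time, so any hardness below comes from the requirement that the risk be predictable.

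We use three known results.

**(H1)** Under the random $K$-XOR refutation assumption of Daniely (2016), the following task has no polynomial time algorithm for any constants $\eta,c>0$. Given samples from a distribution on $\{-1,1\}^d\times\{-1,1\}$ with $\inf_{\mathcal H}R_P\le\eta$, find with high probability an efficiently computable classifier with risk at most $1/2-c$.

**(H2)** For each constant $0<\eta<1/4$, it is NP-hard to distinguish data sets with $\min_{\mathcal H}R_{P_D}\le\eta$ from those with $\min_{\mathcal H}R_{P_D}\ge1/2-\eta$ (Guruswami & Raghavendra, 2009; Feldman, Gopalan, Khot, & Ponnuswami, 2009).

**(H3)** Under the randomized exponential time hypothesis, there is a $c_0>0$ such that no randomized algorithm computes the minimum size of a vertex cover in time $O(2^{c_0m})$, where $m$ is the number of vertices plus edges. This follows from the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001).

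**Theorem 5.1.** *Assume the hypothesis of (H1), and fix $c>0$. There is no polynomial time algorithm with efficiently computable output classifiers that has the following three properties on $X=\{-1,1\}^d$, for all $d$. It has an estimation error bound $(e_n)$, which may depend on $d$. Its model risk is at most $\alpha$ on realizable distributions. Finally, $\alpha+e_n\le1/2-c$ at a sample size $n=\mathrm{poly}(d)$.*

*Proof.* If $\inf_{\mathcal H}R_P\le c/2$, then Theorem 3.1(ii) gives
$$u_n(P)\le\alpha+c/2+e_n\le1/2-c/2.$$
By Markov's inequality, a run has risk at most $1/2-c/4$ with probability at least $c/2$. Repeating the algorithm and validating on fresh data contradicts (H1). ♦

For linear outputs we need no limit, and we can find the true order of the cost. Call an algorithm *$\epsilon$-concentrated* if, given $d$ and $\epsilon$, it chooses $n$ and outputs a linear classifier in such a way that $\sigma_n\le\epsilon$.

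**Theorem 5.2.**

*(i) Unless $\mathrm{NP}=\mathrm{RP}$, no $\epsilon$-concentrated algorithm running in time $\mathrm{poly}(d,1/\epsilon)$ has $\alpha_n\le\alpha$ for a constant $\alpha<1/2$.*

*(ii) Under the randomized exponential time hypothesis, there is a $c>0$ such that no $\epsilon$-concentrated algorithm with $\alpha_n\le\epsilon$ runs in time $2^{c/\epsilon}\mathrm{poly}(d)$.*

*(iii) There is an $\epsilon$-concentrated algorithm with $\alpha_n\le\epsilon$ that uses $O(d/\epsilon^6)$ examples and runs in time $2^{O(1/\epsilon)}\mathrm{poly}(d)$.*

*Proof.* Given $D\in Z^m$, run the algorithm on $P_D$ with $\epsilon=1/(7m)$ and apply Theorem 4.1.

For (i), take $\eta=(1/2-\alpha)/4$, and repeat the entries of $D$ so that $m\ge1/\eta$. If $\min_{\mathcal H}R_{P_D}\le\eta$, then with probability at least $4/5$ we find a linear classifier with error below $1/2-\eta$. This decides the problem in (H2) with one-sided error.

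For (ii), the run finds a linear classifier with the fewest errors on $D$. We use a covering reduction in the style of Höffgen, Simon and Van Horn (1995). Given a graph on $d$ vertices, let $\mathbf e_i$ be the unit vectors. Let $D$ contain $(2\mathbf e_i,-1)$ for each vertex $i$ and $(\mathbf e_i+\mathbf e_j,1)$ for each edge $ij$.

A vertex cover $U$ gives a classifier with $|U|$ errors, namely $\psi=1_U$ and $b=-1/2$. Conversely, a linear classifier that is correct on an edge point errs on one of its two vertex points, since the edge point is their midpoint. The misclassified vertices, together with one endpoint of each misclassified edge, therefore form a cover. So the fewest errors equals the minimum size of a cover, and (H3) gives (ii) with $c=c_0/8$.

For (iii), we construct a stable statistic $t$ and then find a linear classifier whose empirical risk is close to $t$. Fix an integer $k\ge2$. Split the sample into $B=k^4$ blocks of size $dk^2$. By the VC bound, $\rho_s(\mathcal H)=O(1/k)$ for $s\ge dk^2$.

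Let $p(x)$ be the frequency of the input $x$ in the whole sample. For $\theta\in[1/k,2/k]$ let $T_\theta=\{x:p(x)>\theta\}$. These sets are nested and have fewer than $k$ elements.

Let $a$ be a linearly realizable labelling of a finite set. Define $h_{a,j}$ to be a linear classifier consistent with both $a$ and block $j$ if there is one, and consistent with $a$ otherwise. Compute it by a fixed linear programming routine that sees only $a$ and block $j$. Put
$$v(a)=\frac1B\sum_{j=1}^B R_{emp}(h_{a,j}),\qquad t_\theta=\min_a v(a),\qquad t=k\int_{1/k}^{2/k}t_\theta\,d\theta,$$
where the minimum is over the realizable labellings of $T_\theta$. All of this is computable in time $2^k\mathrm{poly}(d,k)$.

*Concentration of $t$.* Replacing one block changes each $v(a)$ by at most $2/B$. It changes the frequencies $p(x)$ by at most $2/B$ in total, so it changes $T_\theta$ only for a set of $\theta$ of measure at most $2/B$. Hence $t$ changes by at most $4k/B$. The Efron–Stein inequality gives $E|t-Et|=O(k/\sqrt B)=O(1/k)$.

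*Realizable distributions.* Take for $a$ the true labelling of $T_\theta$. Then $h_{a,j}$ makes no error on block $j$. So $R_{emp}(h_{a,j})$ is at most the largest difference, over $\mathcal H$, between the empirical risks on the whole sample and on block $j$. This bound does not depend on $\theta$, and therefore $Et=O(1/k)$.

*Attaining $t$.* Choose $\theta_1,\theta_2$ with $t_{\theta_1}\le t\le t_{\theta_2}$. One of the classifiers computed for $\theta_1$, say $h$, has $R_{emp}(h)\le t$. Let $a$ be the labelling that $h$ gives to $T_{\theta_2}$. Since $v(a)\ge t_{\theta_2}$, some $h'=h_{a,j}$ has $R_{emp}(h')\ge t$. The classifiers $h$ and $h'$ agree on $T_{\theta_2}$, so they disagree only at inputs with $p(x)\le2/k$.

The parameters that strictly realize a given labelling of the sample inputs form an open set, and distinct inputs define distinct hyperplanes in parameter space. A generic segment between the sets for $h$ and $h'$ crosses these hyperplanes one at a time. So, unless the labellings coincide, there is a point of disagreement at which the label of $h$ can be flipped while keeping the labelling realizable. We find one by linear programming and repeat until we reach the labelling of $h'$. Each step changes $R_{emp}$ by at most $2/k$. We output a classifier on this path with $|R_{emp}-t|\le2/k$.

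The output satisfies $E|R_P(A_{z_n})-Et|=O(1/k)$ for every $P$. Hence $\sigma_n$ and $\alpha_n$ are $O(1/k)$, and we take $k$ of order $1/\epsilon$. ♦

## 6 Kernel machines

Theorem 2.1(ii) supplies no algorithm for linear classifiers in an infinite dimensional feature space, since their VC dimension is infinite. We now show that estimation error bounds for the misclassification risk exist there too.

For $g:X\to[-1,1]$ put $R_P(g)=E_P(1-yg(x))/2$. This is the misclassification risk when $g$ is a classifier. We define $\rho_n$ with this loss.

**Theorem 6.1.** *Let $X$ be a standard Borel space and $\mathcal G$ a class of functions $X\to[-1,1]$. There are a randomized algorithm with $\{-1,1\}$-valued outputs and a function $r$ such that, for all $P$ and $n$,*
$$r(P)\le\inf_{g\in\mathcal G}R_P(g),\qquad E\,|R_P(A_{z_n})-r(P)|\le2\rho_n(\mathcal G)+35\,n^{-1/3}.$$

Rounding $g$ at random does not suffice, because the risk then fluctuates at the atoms of $P$. By Theorem 2.1, the average over roundings has to be replaced by a minimax. We round one binary digit at a time, as Lovász, Spencer and Vesztergombi (1986) do in discrepancy theory, and we take a quantile at each digit.

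*Proof.* For a bounded random variable $\xi$ let
$$q(\xi)=\sup\{t:\Pr(\xi\ge t)\ge1/3\}.$$
This functional is monotone and commutes with adding constants. It satisfies $\Pr(\xi>q)\le1/3\le\Pr(\xi\ge q)$. We use the level $1/3$ because it is far from the dyadic rationals, and the distributions we meet can have gaps only at dyadic levels.

**Lemma 6.1.** *Let $\omega=(\omega_x)$ be countably many independent uniform signs. Suppose that*
$$|\xi(\omega)-\xi(\omega')|\le\sum_{x:\,\omega_x\ne\omega'_x}c_x,\qquad c_x\ge 0,\qquad\sum_xc_x\le2.$$
*Then for every integer $k\ge1$, with $q=q(\xi)$,*
$$\Pr(\xi\ge q-4/k)>\tfrac13+e^{-3k},\qquad \Pr(\xi>q+4/k)<\tfrac13-e^{-3k}. \tag{4}$$
*Moreover, for every summable $(a_x)$,*
$$\Big|q\Big(\xi+\sum_xa_x\omega_x\Big)-q(\xi)\Big|\le\frac4k+\|a\|_2\sqrt{6k}. \tag{5}$$

*Proof.* The set $T=\{x:c_x>2/k\}$ has fewer than $k$ elements. Group the other coordinates greedily, closing a block when its total weight exceeds $2/k$. This gives at most $k$ blocks, each of weight at most $4/k$.

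Let $G=\{\xi\ge q\}$, $p=\Pr(G\,|\,\omega_T)$ and $\mu=\Pr(q-4/k\le\xi<q)$. Write $\omega^{(b)}$ for $\omega$ with block $b$ resampled. The Efron–Stein inequality, applied conditionally on $\omega_T$, gives
$$E\,p(1-p)\le\sum_b\Pr(\omega\notin G,\ \omega^{(b)}\in G)\le k\mu.$$
Rounding $p$ to the nearer of $0$ and $1$ changes it by at most $2p(1-p)$. The mean of the rounded variable is a multiple of $2^{-k}$, so it is at least $2^{-k}/3$ away from $1/3$. Therefore $|\Pr(G)-1/3|+2k\mu\ge2^{-k}/3$, and
$$\Pr(\xi\ge q-4/k)-\tfrac13=|\Pr(G)-\tfrac13|+\mu\ge\frac{2^{-k}}{6k}>e^{-3k}.$$
The second inequality in (4) follows in the same way from $G=\{\xi>q\}$ and $\mu=\Pr(q<\xi\le q+4/k)$.

By Hoeffding's inequality, each tail of $\sum a_x\omega_x$ beyond $\|a\|_2\sqrt{6k}$ has probability at most $e^{-3k}$. Together with (4), this gives (5). ♦

*The model.* Associate with $P$ the signed measure $\nu_P(B)=P(B\times\{1\})-P(B\times\{-1\})$, and write $\langle\nu,g\rangle=\int g\,d\nu$. Then $R_P(g)=(1-\langle\nu_P,g\rangle)/2$. Below, $\nu$ and $\nu'$ are signed measures with $|\nu|(X),|\nu'|(X)\le1$.

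Let $\Gamma_j=\{-1+i2^{1-j}:0\le i\le2^j\}$, so that $\Gamma_0=\{-1,1\}$. For $j\ge1$ and $g:X\to\Gamma_j$, define the rounding
$$g^\omega(x)=\begin{cases}g(x)&g(x)\in\Gamma_{j-1},\\ g(x)+2^{1-j}\omega_x&\text{otherwise,}\end{cases}$$
which takes values in $\Gamma_{j-1}$. For purely atomic $\nu$, use independent signs at the atoms and define
$$\Psi_0(g,\nu)=\langle\nu,g\rangle,\qquad \Psi_j(g,\nu)=q\big(\omega\mapsto\Psi_{j-1}(g^\omega,\nu)\big).$$
Induction on $j$ gives
$$|\Psi_j(g,\nu)-\Psi_j(g',\nu)|\le2|\nu|(\{g\ne g'\}).$$
So Lemma 6.1 applies to each of these quantiles, with $c_x=2|\nu(\{x\})|$. A second induction, using the symmetry of $\langle\nu,g^\omega\rangle$ about $\langle\nu,g\rangle$, gives
$$\Psi_j(g,\nu)\ge\langle\nu,g\rangle. \tag{6}$$

Fix an integer $k\ge1$ and put $k_i=2^ik$. If $\sum_x(\nu'-\nu)(\{x\})^2\le\delta^2$, we claim that
$$|\Psi_j(g,\nu')-\Psi_j(g,\nu)-\langle\nu'-\nu,g\rangle|\le\sum_{i=1}^j\Big(\frac4{k_i}+2^{1-i}\delta\sqrt{6k_i}\Big)\le\frac4k+12\delta\sqrt k. \tag{7}$$
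The case $j=0$ is trivial. By the case $j-1$, the variable $\Psi_{j-1}(g^\omega,\nu')$ equals
$$\Psi_{j-1}(g^\omega,\nu)+\langle\nu'-\nu,g\rangle+\langle\nu'-\nu,g^\omega-g\rangle$$
up to the first $j-1$ terms of the sum. The last expression in brackets has the form $\sum a_x\omega_x$ with $\|a\|_2\le2^{1-j}\delta$. Applying (5) with $k_j$ completes the induction.

For general $\nu$, with atomic part $\nu^a$, set
$$\Psi_j(g,\nu)=\Psi_j(g,\nu^a)+\langle\nu-\nu^a,g\rangle.$$
Then (6) and (7) remain valid. For $g\in\mathcal G$ let $g_j$ be its rounding to the nearest point of $\Gamma_j$, so that $|g_j-g|\le2^{-j}$. Define
$$\Phi(\nu)=\limsup_{j\to\infty}\ \sup_{g\in\mathcal G}\Psi_j(g_j,\nu),\qquad r(P)=\frac{1-\Phi(\nu_P)}2.$$
This definition involves neither $n$ nor $k$. By (6), $r(P)\le\inf_{\mathcal G}R_P$.

*The algorithm.* Let $\nu=\nu_P$, $\hat\nu=\nu_{P_{z_n}}$ and $k=\lceil n^{1/3}\rceil$. Identify $X$ with a Borel subset of $\mathbb R$. Partition it into *cells*, namely the distinct sample inputs and the open intervals that they determine.

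Choose $j\ge n$ and $g\in\mathcal G$ with $|\Psi_j(g_j,\hat\nu)-\Phi(\hat\nu)|\le1/n$, and put $f_j=g_j$. For $i=j,\dots,1$, draw one uniform sign for each cell, to be used at all points of that cell. Condition this draw on the event
$$|\Psi_{i-1}(f_i^\omega,\hat\nu)-\Psi_i(f_i,\hat\nu)|\le4/k_i,$$
and put $f_{i-1}=f_i^\omega$. The atoms of $\hat\nu$ lie in different cells, so by (4) the event has probability greater than $2e^{-3k_i}$. Output the classifier $f_0$. By construction,
$$|\langle\hat\nu,f_0\rangle-\Phi(\hat\nu)|\le4/k+1/n. \tag{8}$$

*The estimation error.* Put
$$\Delta=\sup_{g\in\mathcal G}|\langle\nu-\hat\nu,g\rangle|,\qquad \delta^2=\sum_{\text{cells }I}|\nu-\hat\nu|(I)^2.$$
Then $E\Delta\le2\rho_n(\mathcal G)$. Expanding the square shows that $E\sum_x(\nu-\hat\nu)(\{x\})^2\le1/n$, which bounds the contribution of the single point cells to $E\delta^2$. The contribution of the intervals is at most the probability that two fresh inputs fall in the same interval. In that event they are adjacent among all $n+2$ inputs, with ties broken at random, and adjacency has probability $2/(n+2)$. Hence $E\delta^2\le3/n$.

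The squared atoms of $\nu-\hat\nu$ sum to at most $\delta^2$, so (7) gives
$$|\Phi(\hat\nu)-\Phi(\nu)|\le\Delta+4/k+12\delta\sqrt k. \tag{9}$$

Each increment $\langle\nu-\hat\nu,f_{i-1}-f_i\rangle$ is a linear form in the cell signs, with coefficient norm at most $2^{1-i}\delta$. For any linear form $\zeta=\sum a_I\omega_I$, any event $G$ and any $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda E(|\zeta|\mid G)\big)\le\frac{2e^{\lambda^2\|a\|_2^2/2}}{\Pr(G)}.$$
Optimizing $\lambda$ yields $E(|\zeta|\mid G)\le\|a\|_2\sqrt{2\ln(2/\Pr(G))}$. Given the sample, the $i$th increment therefore has mean absolute value at most $2^{1-i}\delta\sqrt{6k_i}$. Also $|\langle\nu-\hat\nu,f_j\rangle|\le\Delta+2^{1-n}\le\Delta+1/n$. Summing,
$$E\big(|\langle\nu-\hat\nu,f_0\rangle|\ \big|\ z_n\big)\le\Delta+1/n+12\delta\sqrt k. \tag{10}$$

We add (8), (9) and (10), take expectations and divide by two:
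$$E\,|R_P(f_0)-r(P)|\le2\rho_n(\mathcal G)+\frac4k+\frac1n+12\sqrt{\frac{3k}n}\le2\rho_n(\mathcal G)+35\,n^{-1/3}.\qquad ♦$$

To return to the setting of Hush et al., let $X$ be the ball of radius $K$ in a separable Hilbert space. Their margin cost is $c_\gamma(t,y)=\min\{1,\max\{0,1-yt/\gamma\}\}$.

**Corollary 6.1.** *For any $a,B,\gamma>0$ there is a classification algorithm whose misclassification risk has estimation error*
$$e_n=\frac{4(aK+B)}{\gamma\sqrt n}+35\,n^{-1/3}$$
*about a model risk satisfying*
$$r(P)\le\inf_{|\psi|\le a,\ |b|\le B}E_P\,c_\gamma(\psi\cdot x+b,y).$$

*Proof.* Let $\mathcal G$ consist of the functions $(\psi\cdot x+b)/\gamma$ truncated to $[-1,1]$, with $|\psi|\le a$ and $|b|\le B$. Then $(1-yg(x))/2\le c_\gamma(\psi\cdot x+b,y)$. Symmetrization and the contraction inequality give $2\rho_n(\mathcal G)\le4(aK+B)/(\gamma\sqrt n)$. ♦

With $B=1+\sqrt CK$ and $a=\sqrt{C(1+B)}$, the infimum includes all the soft margin solutions used in Theorem 4.1 of Hush et al. (2003). The model risk is then no larger than theirs, and the estimation error bound now holds for the misclassification risk.

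The algorithm is not efficient, and we do not know whether the exponent $1/3$ is optimal. It also remains open exactly which minimax models are attainable when $\rho_n(\mathcal F)$ does not tend to zero.
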